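\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tot}{\mathrm{Pop}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\lo}{\underline{r}}
\newcommand{\hi}{\overline{r}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Reward--Confidence Frontier for Population Estimation\\ and the Optimality of Entropy Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
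An agency that selects cases to collect reward must often also bound the reward of the whole population with stated confidence. We determine the trade-off between these goals in optimize-and-estimate structured bandits. Over all adaptive sampling rules and all distribution-free confidence bounds with error probability $\delta$, the least weighted sum of regret and margin of error equals the value of an explicit regularized objective, up to a factor that tends to one as $\delta\to0$. The convergence is uniform in the number of arms, the budget and the reward distributions, and a single batch attains the value. For a noiseless reward model, the regularizer is a truncated relative entropy. In that case Entropy Sampling and KL Sampling, which were proposed as tractable substitutes for variance minimization, are optimal at every confidence level. With leftover budget spent greedily, they come within the reward of one arm of any procedure that certifies the same margin.
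\end{abstract}

\section{Introduction}

A tax authority audits returns to recover revenue, and it uses the same audits to estimate how much revenue is missing overall. Henderson et al.~\cite{henderson} formalized this as the optimize-and-estimate structured bandit. Chugg et al.~\cite{chugg} observed that the estimator's variance is hard to optimize and replaced it by an entropy or a KL divergence. Given predicted rewards $\varphi_x$ and a temperature $\beta$, this yields inclusion probabilities
\begin{equation}\label{eq:source}
\pi_x\propto e^{\varphi_x/\beta}\quad\text{(Entropy Sampling)},\qquad
\pi_x\propto \varphi_xe^{\varphi_x/\beta}\quad\text{(KL Sampling)},
\end{equation}
capped at one. These rules did well in experiments, but they were not shown to be optimal for any measure of precision.

The motivation for the setting is that precision may be required by law. A small variance under a model does not meet such a requirement. If the model is perfect, the doubly-robust estimator has zero variance under a nearly greedy policy, yet the agent has no evidence that the neglected arms behave as predicted. What is needed is a confidence bound that holds even when the model is wrong. The bound in \cite[Proposition 4]{chugg} relies on repeating the sample. For one sample from $N$ arms with rewards in $[0,1]$, its half-width exceeds $N$ whenever $\delta\le1/4$.

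We ask how much reward a guaranteed margin of error must cost, and find that the answer leads back to \eqref{eq:source}. We make three contributions. (i) We characterize the optimal trade-off over all adaptive procedures, with a sharp constant as $\delta\to0$ and uniformly over instances, and we attain it with one fixed-size batch (Theorem~\ref{thm:main}). (ii) For noiseless models and every $\delta$, we prove that the rules \eqref{eq:source}, with a greedy component, are optimal up to one arm (Theorem~\ref{thm:softmax}). Entropy Sampling corresponds to additive error bounds and KL Sampling to multiplicative ones. The same formulas persist under noise outside a band of arms (Proposition~\ref{prop:shape}). (iii) We show that the frontier can be learned over $T$ periods at cost $O(\sqrt T)$, with valid bounds in every period (Proposition~\ref{prop:learn}).

\subsection{Related Work}

Trade-offs between regret and estimation error in multi-armed bandits are studied in \cite{erraqabi,simchi,lin}. The closest result on confidence intervals is by Ma, Cai and Wei~\cite{ma}. They find the minimax order of the trade-off between regret and interval length in several bandit models with Gaussian noise, up to constants and confidence-level factors. Their models include linear and smooth bandits, which ours does not. In our setting each arm is seen at most once and the reward laws are arbitrary, and we obtain the sharp constant on each instance.

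For the mean of one i.i.d.\ sample, Shekhar and Ramdas~\cite{shekhar} bound the width from below by inverse KL projections, assuming a deterministic bound on the width. Deep, Bassamboo and Juneja~\cite{deep} obtain the sharp limit as $\delta\to0$ for a fixed law, among intervals whose endpoints converge in probability. Our lower bound makes neither assumption, and it allows the sampling rule to be adaptive. For i.i.d.\ data at fixed $\delta$, intervals of Gaussian width are known~\cite{martinez}, and we do not improve on those.

In auditing, it is classical to sample in proportion to a bound on each item's error. Aslam, Popa and Rivest~\cite{aslam} study optimal designs for detecting fraud, and \cite{rlfa,spertus} give sequential inference under weighted and stratified sampling. The objective there is audit effort rather than reward.

Several of our tools are known. Lemma~\ref{lem:dual} is a Lagrangian form of the duality of Honda and Takemura~\cite{honda}. Our estimator is a fixed-size, without-replacement relative of doubly-robust betting~\cite{waudby} and logarithmic smoothing~\cite{sakhi}. Allocating samples against a least favorable alternative goes back to Chernoff~\cite{chernoff} and, with regret as the cost, to Graves and Lai~\cite{graves}. Proposition~\ref{prop:learn} adapts Feel-Good Thompson Sampling~\cite{zhang}.

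\section{Problem Setting}

\subsection{Optimize-and-estimate structured bandits}

Until Section~\ref{sec:learn} we consider one period. There is a set $X$ of $N$ arms and an integer budget $1\le K<N$. The reward $r_x$ lies in a known interval $[\lo_x,\hi_x]$, for example $[0,1]$. An \emph{instance} $Q=(Q_x)$ gives each arm a law on its interval, and rewards are independent. As in \cite{chugg}, the target is
\[
\tot(Q)=\sum_{x\in X}\E_Q[r_x].
\]
A fixed finite population is an instance made of point masses.

A \emph{procedure} selects a set $S$ of $K$ distinct arms and reports two numbers $L$ and $U$. It may randomize, and it may see each reward before choosing the next arm. It is \emph{$\delta$-valid} if
\[
\Pr_Q(L>\tot(Q))\le\delta\quad\text{and}\quad \Pr_Q(U<\tot(Q))\le\delta\qquad\text{for every instance }Q.
\]
Throughout, $0<\delta<1$ and $\ell=\log(1/\delta)$.

Performance is measured at one instance $D$, the \emph{model}, which the procedure may know. Write $\varphi_x=\E_D[r_x]$ and $\tot=\tot(D)$. The inclusion probabilities $\pi_x=\Pr_D(x\in S)$ lie in
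\[
\Pi=\Big\{\pi\in[0,1]^X:\sum_x\pi_x=K\Big\}.
\]
Let $\Reg(\pi)=\max_{\pi'\in\Pi}\ip{\pi'}{\varphi}-\ip{\pi}{\varphi}$ and $\Reg(S)=\Reg(\ind_S)$. The \emph{margins} are $M_-=(\tot-L)^+$ and $M_+=(U-\tot)^+$. For weights $\gamma_-,\gamma_+\ge0$, define
\[
\Loss=\Reg(S)+\gamma_-M_-+\gamma_+M_+ .
\]
A mixture of valid procedures is valid. Hence minimizing $\E_D[\Loss]$ for all weights determines the frontier between expected regret and expected margins.

\subsection{Margin of Error}

Let $y_x^-=r_x-\lo_x$ and $y_x^+=\hi_x-r_x$. For $\sigma\in\{-,+\}$, put
\[
Y^\sigma(Q)=\sum_x\E_Q[y_x^\sigma],\qquad d^\sigma(Q)=Y^\sigma(D)-Y^\sigma(Q),\qquad w_x^\sigma=\E_D[y_x^\sigma].
\]
Each of $L$ and $U$ then amounts to a lower bound on a nonnegative total $Y^\sigma$. We omit $\sigma$ in statements that hold for both sides.

Let $\Q$ be the set of instances with $\KL(D_x\|Q_x)<\infty$ for all $x$. It is closed under armwise mixing. Define
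\[
I(\pi,Q)=\sum_x\pi_x\KL(D_x\|Q_x),\qquad
W(\pi,t)=\sup\{d(Q):Q\in\Q,\ I(\pi,Q)\le t\}.
\]
Thus $W(\pi,t)$ is the largest shift of the total against which the sample yields at most $t$ units of expected evidence. It decomposes over arms through the functions
\[
B_x(s)=\sup_{Q\in\Q}\big\{\E_D[y_x]-\E_Q[y_x]-s\,\KL(D_x\|Q_x)\big\},\qquad s\ge0 .
\]
Each $B_x$ is nonnegative, nonincreasing, convex and lower semicontinuous, hence continuous, and $B_x(0)=w_x$.

\begin{lemma}[The regularizer]\label{lem:dual}
For $s>0$, let $a_x(s)\in[0,1]$ be the least $a\ge0$ with $\E_D[1/(a+y_x/s)]\le1$. Put $G=a_x(s)+y_x/s$ and $k_x(s)=\E_D[\log G]$. Then
\[
B_x(s)=s\,\E_D[G-1-\log G],\qquad B_x'(s)=-k_x(s).
\]
If $w_x>0$, then $k_x(s)\to\infty$ as $s\downarrow0$.
\end{lemma}

\begin{lemma}[Decomposition]\label{lem:width}
For $\pi\in\Pi$, $t>0$ and $u\in[0,1]$, we have $W(\pi,ut)\ge uW(\pi,t)$ and
\begin{equation}\label{eq:width}
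W(\pi,t)=\min_{c\ge0}\Big\{ct+\sum_xB_x(c\pi_x)\Big\}.
\end{equation}
\end{lemma}

All proofs are in Appendix~\ref{app:proofs}.

\section{Methods}

\subsection{Optimization Objective}

We choose inclusion probabilities by solving
\begin{equation}\label{eq:V}
V=\min_{\pi\in\Pi}\big\{\Reg(\pi)+\gamma_-W_-(\pi,\ell)+\gamma_+W_+(\pi,\ell)\big\}.
\end{equation}
The minimum exists because $c$ in \eqref{eq:width} can be restricted to $[0,\sum_xw_x/\ell]$, which makes $W(\cdot,\ell)$ continuous. For fixed scalars $c_-$ and $c_+$, the problem is convex and separable, with one budget constraint. Increasing these scalars by a factor $1+\eta$ raises the objective by at most that factor, so they can be searched on a geometric grid.

Suppose the model is \emph{noiseless}, meaning that each $D_x$ is a point mass, and let $w_x>0$. Lemma~\ref{lem:dual} gives
\begin{equation}\label{eq:noiseless}
a_x(s)=\Big(1-\frac{w_x}s\Big)^+,\quad k_x(s)=\log^+\frac{w_x}s,\quad
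B_x(s)=\Big(w_x-s-s\log\frac{w_x}{s}\Big)\ind_{s\le w_x}.
\end{equation}
Wherever $c\pi_x\le w_x$ for all $x$, it follows that
\[
\sum_xB_x(c\pi_x)=cK\cdot\KL\Big(\frac{\pi}{K}\,\Big\|\,\frac{w}{\sum_zw_z}\Big)+\text{a term independent of }\pi .
\]
This is the entropy regularizer of \cite{chugg} when $w$ is constant, and their KL regularizer when $w\propto\varphi$.

\subsection{Sampling Exactly from $\pi$}

We draw the batch by ordered pivotal sampling~\cite{deville}, the loop in Algorithm~\ref{alg}. It takes linear time after sorting. Let $\Delta=\max_x\varphi_x-\min_x\varphi_x$.

\begin{algorithm}[t]
\caption{Pivotal sampling with confidence bounds}\label{alg}
\begin{algorithmic}
\Require model $D$, probabilities $\pi\in\Pi$, scalars $c_-,c_+\ge0$
\State Sort the arms by decreasing $\varphi_x$ and set $p\gets\pi$
\While{$p$ has a coordinate in $(0,1)$}
\State Let $i,j$ be the first two such coordinates, and $v\gets p_i+p_j$
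\If{$v\le1$}
\State $(p_i,p_j)\gets(v,0)$ with probability $p_i/v$, and $(0,v)$ otherwise
\Else
\State $(p_i,p_j)\gets(1,v-1)$ with probability $\frac{1-p_j}{2-v}$, and $(v-1,1)$ otherwise
\EndIf
\EndWhile
\State Observe the rewards of $S=\{x:p_x=1\}$ and compute $\hat Y^\pm$ from \eqref{eq:est}
\State \Return $L=\sum_x\lo_x+(\hat Y^--c_-\ell)^+$ and $U=\sum_x\hi_x-(\hat Y^+-c_+\ell)^+$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Pivotal sampling]\label{lem:pivot}
The sample has size $K$, has inclusion probabilities $\pi$, and always satisfies $|\sum_{x\in S}\varphi_x-\ip\pi\varphi|\le\Delta$. For all $z\in[0,\infty)^X$,
\begin{equation}\label{eq:product}
\E\prod_{x\in S}z_x\le\exp\Big(\sum_x\pi_x(z_x-1)\Big).
\end{equation}
\end{lemma}

Inequality \eqref{eq:product} is a consequence of the strong Rayleigh property~\cite{branden}, and is a form of entropic independence~\cite{anari}. We give a short direct proof. Since the inclusion probabilities are exact, the IPW and doubly-robust estimates from the same sample are unbiased whenever all $\pi_x>0$.

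\subsection{The Estimator}

For $c>0$, write $a_x=a_x(c\pi_x)$ and define
\begin{equation}\label{eq:est}
\hat Y=c\sum_{x\in S}\log\Big(a_x+\frac{y_x}{c\pi_x}\Big)+c\sum_{x:\pi_x>0}\pi_x(1-a_x),
\end{equation}
with $\log0=-\infty$. For $c=0$, set $\hat Y=0$. Replacing $\log z$ by $z-1$ in \eqref{eq:est} gives a doubly-robust estimator. The logarithm makes large overestimates exponentially unlikely, and it does so at the least possible bias.

\begin{proposition}[The regularizer is the minimal bias]\label{prop:est}
Let $c>0$. Under Algorithm~\ref{alg},
\begin{equation}\label{eq:safe}
\E_Q\exp\big((\hat Y-Y(Q))/c\big)\le1\qquad\text{for every instance }Q,
\end{equation}
and $Y(D)-\E_D[\hat Y]=\sum_xB_x(c\pi_x)$. Under any adaptive sampling rule with inclusion probabilities $\pi$, every estimator satisfying \eqref{eq:safe} has at least this downward bias at $D$.
\end{proposition}

By Markov's inequality, \eqref{eq:safe} gives $\Pr_Q(\hat Y-c\ell>Y(Q))\le\delta$. Since $Y(Q)\ge0$, Algorithm~\ref{alg} is $\delta$-valid for all inputs, whether or not the model is correct.

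\section{Optimality Bounds}

\subsection{The Frontier}

\begin{theorem}[Reward--confidence frontier]\label{thm:main}
Let $\ell\ge2$, and let $\mathrm{OPT}$ be the infimum of $\E_D[\Loss]$ over all $\delta$-valid procedures. For all $N$, $K$, reward intervals, models and weights,
\[
\max\Big\{\frac12-\frac1{2\ell},\ 1-\frac{21\log\ell}{\sqrt\ell}\Big\}\,V\ \le\ \mathrm{OPT}\ \le\ \Big(1+\frac\delta\ell\Big)V .
\]
Algorithm~\ref{alg} achieves the upper bound when run with minimizers of \eqref{eq:V} and \eqref{eq:width}. Moreover, if $V>0$ and $0<\varepsilon<1/6$, every $\delta$-valid procedure satisfies
\begin{equation}\label{eq:strong}
\Pr_D\big(\Loss\le(1-6\varepsilon)V\big)\le\varepsilon^{-3}\exp\Big(-\frac{\varepsilon^2\ell}{8\log(1/\varepsilon)}\Big).
\end{equation}
\end{theorem}

The error terms depend only on $\delta$. The theorem therefore covers rare large rewards, vanishing variances and budgets close to a census. It shows that seeing rewards one at a time brings no first-order gain over a single batch. By \eqref{eq:strong}, a procedure can rarely beat $V$ even on a single run.

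When $\gamma_-=\gamma_+$, the optimum is still $(1+o(1))V$, uniformly, if $M_-+M_+$ is replaced by the length $(U-L)^+$. Indeed, the length is at most $M_-+M_+$, with equality outside an event of probability $2\delta$, so \eqref{eq:strong} applies.

The second lower bound in the theorem identifies the sharp constant, but it is informative only for extremely small $\delta$. At ordinary levels the following bound is more useful. Here $H(p)=-p\log p-(1-p)\log(1-p)$.

\begin{proposition}[Margins at a fixed level]\label{prop:fixed}
Let a $\delta$-valid procedure have inclusion probabilities $\pi$. If $m\ge0$ and $\Pr_D(M_\sigma\le m)=p$, then $m\ge(p-H(p)/\ell)\,W_\sigma(\pi,\ell)$. Consequently $\E_D[M_\sigma]\ge\frac12(1-1/\ell)\,W_\sigma(\pi,\ell)$.
\end{proposition}

For example, take a 95\% interval with $\delta=0.025$. Given any valid procedure, Algorithm~\ref{alg} can match its expected reward with expected margins at most $2.8$ times as large.

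\subsection{Entropy and KL Sampling}

The rules \eqref{eq:source} use only point predictions, so their natural model is the noiseless one. For that model we can remove both the limit $\delta\to0$ and the constant factor.

Let $b\in[0,1]^X$ have sum at most $K$. Call $\pi\in\Pi$ a \emph{greedy completion} of $b$ if $\pi\ge b$, and $\pi_x>b_x$ implies $\pi_z=1$ whenever $\varphi_z>\varphi_x$. In words, the leftover budget goes to the best arms.

\begin{theorem}[Optimality up to one arm]\label{thm:softmax}
Let $D$ be noiseless with $w_x=\varphi_x-\lo_x>0$. Let $\delta\in(0,1)$ and $0<m<\sum_xw_x$. Suppose some $\delta$-valid procedure has expected reward $\rho$ under $D$ and satisfies $\Pr_D(L\ge\tot-m)=1$. Then there are $A>0$, $\beta\in(0,\infty]$, $c>0$ and a greedy completion $\pi$ of
\begin{equation}\label{eq:softmax}
b_x=\min\big\{1,\ A\,w_x\,e^{\varphi_x/\beta}\big\}
\end{equation}
such that Algorithm~\ref{alg}, with $c_\pm=c$, has expected reward at least $\rho-\Delta$ and satisfies $\Pr_D(L\ge\tot-m)=1$. If $\hi_x-\varphi_x=w_x$ for all $x$, it also satisfies $\Pr_D(U\le\tot+m)=1$.
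\end{theorem}

The choice between the two rules in \eqref{eq:source} thus depends on what is known about the rewards. If $|r_x-\varphi_x|\le w$ for a common $w$, then \eqref{eq:softmax} is Entropy Sampling. If $|r_x-\varphi_x|\le\alpha\varphi_x$ for a common $\alpha$, it is KL Sampling. It is also KL Sampling when $\lo_x=0$ and only a lower bound on the total is required.

The exponential form survives when the model has noise.

\begin{assumption}\label{as}
We have $\gamma=\gamma_-+\gamma_+>0$, and either $\gamma_+=0$ or each $D_x$ is symmetric about the midpoint of its interval. Also $w_x=\varphi_x-\lo_x>0$, and under $D$ every $y_x^-/w_x$ has the law of one variable $\xi$ with $\E[1/\xi]<\infty$.
\end{assumption}

Under this assumption the objective in \eqref{eq:V} is $\Reg(\pi)+\gamma W_-(\pi,\ell)$. Let $\kappa=\E[\log\xi]+\log\E[1/\xi]\ge0$, which vanishes when there is no noise.

\begin{proposition}[Shape of the optimum]\label{prop:shape}
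Under Assumption~\ref{as}, let $\pi$ attain \eqref{eq:V}, let $c$ attain \eqref{eq:width} for $W_-(\pi,\ell)$, and put $\beta=\gamma c$. Then $c>0$, all $\pi_x>0$, and there is a threshold $\lambda$ with
\begin{equation}\label{eq:kkt}
\varphi_x+\beta k_x(c\pi_x)\ge\lambda,\qquad\text{with equality if }\pi_x<1 .
\end{equation}
Arms with $\varphi_x>\lambda$ have $\pi_x=1$. For some $A>0$, every arm with $\varphi_x<\lambda-\beta\kappa$ has $\pi_x=\min\{1,Aw_xe^{\varphi_x/\beta}\}$.
\end{proposition}

This also gives the temperature a meaning. Suppose the model is noiseless and $c\ge\max_xw_x$. Then \eqref{eq:noiseless} and \eqref{eq:kkt} give $k_x(c\pi_x)=(\lambda-\varphi_x)^+/\beta$, while optimality in $c$ gives $\sum_x\pi_xk_x(c\pi_x)=\ell$. Let $R=\sum_x\pi_x(\lambda-\varphi_x)^+$ be the reward given up on arms below the threshold. Substituting in \eqref{eq:width}, we find
\[
\beta=\frac{R}{\log(1/\delta)},\qquad W_-(\pi,\ell)=\sum_xw_x\Big(1-\delta^{(\lambda-\varphi_x)^+/R}\Big).
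\]

\subsection{Learning the Model}\label{sec:learn}

Now consider $T$ periods with rewards in $[0,1]$ and $\gamma_-=\gamma_+=\gamma$. Each period has at most $N$ arms and a budget of at most $K$, and its contexts may depend on the past. A model assigns a reward law to every context. Given the past and the contexts, rewards are independent and follow an unknown model $D$. Let $V_t$ be the value \eqref{eq:V} of period $t$ under $D$.

\begin{proposition}[Learning the frontier]\label{prop:learn}
For every finite class $\F$ of models, there is a batched algorithm that is $\delta$-valid in each period, conditionally on the past and whether or not $D\in\F$. If $D\in\F$, it satisfies
\[
\E\sum_{t\le T}\big(\Reg(S_t)+\gamma(U_t-L_t)^+\big)\le\Big(1+\frac\delta\ell\Big)\E\sum_{t\le T}V_t+4(K+\gamma N)\sqrt{NKT\log|\F|}.
\]
\end{proposition}

\section{Conclusion}

We characterized the reward that an optimize-and-estimate bandit must give up to certify its population estimate. The answer is a regularized objective whose regularizer is determined by the reward model. For point predictions it reduces to the entropy and KL terms of \cite{chugg}, and the resulting rules are optimal up to one arm. Two questions remain open. For noisy models at fixed $\delta$, we determine the frontier only up to a constant factor. We also do not know the best dependence on $N$ and $K$ in Proposition~\ref{prop:learn}.

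\appendix

\section{Omitted Proofs}\label{app:proofs}

We use three standard facts. First, Jensen's inequality gives
\begin{equation}\label{eq:dv}
\E_P[\log G]\le\KL(P\|P')+\log\E_{P'}[G]\qquad\text{for }G\ge0.
\end{equation}
Second, if an event has probability $p$ under $P$ and at most $q$ under $P'$, data processing gives
\begin{equation}\label{eq:dp}
\KL(P\|P')\ge p\log(1/q)-H(p).
\end{equation}
Third, consider the transcript of a procedure: its random seed, selected arms and observed rewards. For $Q\in\Q$, its law $\Pr_D$ has density $\prod_{x\in S}\frac{dD_x}{dQ_x}(r_x)$ with respect to $\Pr_Q$. Each arm is selected before its reward is seen, so $\KL(\Pr_D\|\Pr_Q)=I(\pi,Q)$.

\subsection{Proof of Lemma~\ref{lem:dual}}

Drop the subscript $x$. For any $a\ge0$ and $G=a+y/s$, inequality \eqref{eq:dv} and $\log z\le z-1$ give $\E_Q[G]\ge1+\E_D[\log G]-\KL(D\|Q)$. Since $\E_D[y]-\E_Q[y]=s(\E_D[G]-\E_Q[G])$, we get
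\begin{equation}\label{eq:weak}
B(s)\le s\,\E_D[G-1-\log G].
\end{equation}

The map $a\mapsto\E_D[1/G]$ is nonincreasing, continuous as a map into $[0,\infty]$, and at most one at $a=1$. So $a(s)$ exists, and $\E_D[1/G]=1$ if $a=a(s)>0$. Take $a=a(s)$. Let $Q^*$ be the measure with density $1/G$ with respect to $D$, plus an atom of mass $1-\E_D[1/G]$ at $y=0$. If this atom is present, then $a=0$, so $D(y=0)=0$. In all cases,
\[
\KL(D\|Q^*)=\E_D[\log G]=k(s),\qquad
\E_{Q^*}[y]=s\,\E_D\Big[\frac{G-a}G\Big]=s(1-a).
\]
Thus $Q^*$ attains equality in \eqref{eq:weak}, and $-k(s)$ is a subgradient of $B$ at $s$.

With $a$ held fixed, the right side of \eqref{eq:weak} is differentiable in $s$. It touches the convex function $B$ from above at the given point, so $B$ is differentiable there.

Finally, let $w>0$. Then $D(y\ge w/2)>0$, while $Q^*(y\ge w/2)\le2s/w$. By \eqref{eq:dp}, $k(s)\to\infty$ as $s\downarrow0$. \qed

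\subsection{Proof of Lemma~\ref{lem:width}}

Under armwise mixing, $d$ is affine and $I(\pi,\cdot)$ is convex. Hence $W(\pi,\cdot)$ is concave on $[0,\infty)$. It is also bounded, nondecreasing and nonnegative. This gives the first claim. For $c\ge0$,
\[
\sum_xB_x(c\pi_x)=\sup_{Q\in\Q}\{d(Q)-cI(\pi,Q)\}=\sup_{t'\ge0}\{W(\pi,t')-ct'\}\ge W(\pi,t)-ct.
\]
Equality holds when $c$ is a supergradient of $W(\pi,\cdot)$ at $t$. One exists because $t>0$, and it is nonnegative. \qed

\subsection{Proof of Lemma~\ref{lem:pivot}}

Each step preserves $\sum_xp_x$ and $\E[p]$, and makes at least one more coordinate integral. This gives the size and the inclusion probabilities.

Fix a prefix of the sorted list. Its total mass is unchanged as long as it holds at least two fractional coordinates. Once it holds at most one, its final count must be the floor or ceiling of that mass. So every prefix sum of $\ind_S-\pi$ lies in $[-1,1]$, and the full sum is zero. Summation by parts gives $|\ip{\ind_S-\pi}{\varphi}|\le\Delta$.

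We prove \eqref{eq:product} by induction on the number of arms, for all vectors in $[0,1]^X$ with integer sum. By continuity, assume $z>0$. If $\pi$ is integral, use $z\le e^{z-1}$. Otherwise, the first step settles one of $i,j$ and leaves the other with a value $p'$. Neither $p'$ nor the rest of the run depends on which arm is left. We may therefore replace the pair by a single arm $*$ of probability $p'$.

In the shorter list, let $g_0$ and $g_1$ be the expectations of $\prod_{x\in S\setminus\{*\}}z_x$ multiplied by $\ind_{*\notin S}$ and $\ind_{*\in S}$, respectively. By induction, for every $z_*\ge0$,
\[
g_0+z_*g_1\le\exp\Big(p'(z_*-1)+\sum_{x\ne i,j}\pi_x(z_x-1)\Big).
\]
If $\pi_i+\pi_j\le1$, the left side of \eqref{eq:product} is $g_0+z_*g_1$ with $z_*=(\pi_iz_i+\pi_jz_j)/p'$, and we are done.

Otherwise, let $\alpha=(1-\pi_j)/(1-p')$, so that $\pi_i=\alpha+(1-\alpha)p'$ and $\pi_j=1-\alpha+\alpha p'$. Put $u=\alpha z_i+(1-\alpha)z_j$ and $z_*=(1-\alpha)z_i+\alpha z_j$. Then
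\[
uz_*=z_iz_j+\alpha(1-\alpha)(z_i-z_j)^2\ge z_iz_j .
\]
The left side of \eqref{eq:product} is $ug_0+z_iz_jg_1\le e^{u-1}(g_0+z_*g_1)$. The claim follows because $u-1+p'(z_*-1)=\pi_i(z_i-1)+\pi_j(z_j-1)$. \qed

\subsection{Proof of Proposition~\ref{prop:est}}

The sample is independent of the rewards. Condition on it, then apply \eqref{eq:product} with $z_x=a_x+\E_Q[y_x]/(c\pi_x)$ for $\pi_x>0$. This gives
\[
\E_Q\big[e^{\hat Y/c}\big]\le\exp\Big(\frac1c\sum_{x:\pi_x>0}\E_Q[y_x]\Big)\le e^{Y(Q)/c}.
\]
By Lemma~\ref{lem:dual}, an arm with $s=c\pi_x>0$ contributes $s(k_x(s)+1-a_x)=w_x-B_x(s)$ to $\E_D[\hat Y]$. An arm with $\pi_x=0$ contributes $0=w_x-B_x(0)$. This proves the bias formula.

For any sampling rule and estimator satisfying \eqref{eq:safe}, inequality \eqref{eq:dv} gives $\E_D[\hat Y]\le Y(Q)+cI(\pi,Q)$ for all $Q\in\Q$. The infimum of the right side is $Y(D)-\sum_xB_x(c\pi_x)$. \qed

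\subsection{Proof of Proposition~\ref{prop:fixed}}

If $d(Q)>m$, then on the event $\{M\le m\}$ the reported bound is false for $Q$. So $\Pr_Q(M\le m)\le\delta$, and \eqref{eq:dp} gives
\begin{equation}\label{eq:need}
I(\pi,Q)\ge t(p):=p\ell-H(p)\qquad\text{for all }Q\in\Q\text{ with }d(Q)>m.
\end{equation}
For $0\le t<t(p)$, this and Lemma~\ref{lem:width} imply $m\ge W(\pi,t)\ge(t/\ell)W(\pi,\ell)$. Hence $m\ge t(p)^+W(\pi,\ell)/\ell$.

The function $t(\cdot)$ is convex and vanishes at zero, so its positive part is nondecreasing. The $u$-quantile of $M$ is therefore at least $t(u)W(\pi,\ell)/\ell$. Integrate over $u\in(0,1)$ and use $\int_0^1H(u)\,du=1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound.} Fix a side, write $Y=Y(D)$, and let $c$ attain \eqref{eq:width} at $t=\ell$. If $c=0$, then $M=Y=W(\pi,\ell)$. Otherwise,
\[
M\le(Y-\hat Y+c\ell)^+=(Y-\hat Y+c\ell)+(\hat Y-Y-c\ell)^+ .
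\]
By Proposition~\ref{prop:est}, the first term has mean $W(\pi,\ell)$. The second has mean at most $c\int_0^\infty e^{-\ell-u}\,du=c\delta$. Since $c\ell\le W(\pi,\ell)$, we get $\E_D[M]\le(1+\delta/\ell)W(\pi,\ell)$. Also $\E_D[\Reg(S)]=\Reg(\pi)$, which proves the upper bound.

The first lower bound follows from Proposition~\ref{prop:fixed}. We next prove \eqref{eq:strong}. The difficulty is that a procedure can choose its regret, its margins and its arms after seeing data. We handle the first two by discretization and the third by a minimax argument.

\paragraph{Discretization.} Suppose $\Loss\le(1-6\varepsilon)V$. Round each of its three terms up to the next multiple of $\varepsilon V$. This covers the event by at most $\varepsilon^{-3}$ events of the form
\[
E=\{\Reg(S)\le R,\ \gamma_-M_-\le m_-,\ \gamma_+M_+\le m_+\},\qquad R+m_-+m_+\le(1-3\varepsilon)V,
\]
where $R,m_-,m_+$ are nonnegative constants. Fix one such event. Let $t=(1-\varepsilon)\ell$ and $\Pi_R=\{\pi\in\Pi:\Reg(\pi)\le R\}$. Define
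\[
\mathcal A=\{Q\in\Q:\ Q_x\ge\varepsilon D_x\text{ for all }x,\text{ and }\gamma_\sigma d^\sigma(Q)>m_\sigma\text{ for some }\sigma\}.
\]
Validity gives $\Pr_Q(E)\le\delta$ for every $Q\in\mathcal A$.

\paragraph{Alternatives that work for every sample.} Let $\pi\in\Pi_R$. By Lemma~\ref{lem:width} and \eqref{eq:V},
\[
R+(1-\varepsilon)\sum_\sigma\gamma_\sigma W_\sigma(\pi,t)\ge(1-\varepsilon)^2V>R+m_-+m_+ .
\]
So there are $\sigma$ and $Q'\in\Q$ with $I(\pi,Q')\le t$ and $(1-\varepsilon)\gamma_\sigma d^\sigma(Q')>m_\sigma$. The instance $Q_x=(1-\varepsilon)Q'_x+\varepsilon D_x$ lies in $\mathcal A$ and has $I(\pi,Q)\le t$.

Let $C$ be the convex hull of the vectors $(\KL(D_x\|Q_x))_{x\in X}$ for $Q\in\mathcal A$. We have shown that $\sup_{\pi\in\Pi_R}\inf_{k\in C}\ip\pi k\le t$. The payoff is bilinear, both sets are convex and $\Pi_R$ is compact, so the supremum and infimum can be exchanged~\cite{sion}. Thus, for any $t'>t$, there are finitely many $Q^j\in\mathcal A$ and probability weights $\omega_j$ such that $\bar k_x=\sum_j\omega_j\KL(D_x\|Q^j_x)$ satisfies
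\begin{equation}\label{eq:budget}
\sum_{x\in S}\bar k_x\le t'\qquad\text{for every $K$-set $S$ with }\Reg(S)\le R.
\end{equation}

\paragraph{Change of measure.} Let $f_x^j=dD_x/dQ_x^j\le1/\varepsilon$, and put
\[
Z=\sum_{x\in S}\sum_j\omega_j\log f_x^j(r_x).
\]
By convexity of the exponential,
\begin{equation}\label{eq:lower}
\E_D[\ind_Ee^{-Z}]\le\sum_j\omega_j\,\E_D\Big[\ind_E\prod_{x\in S}\frac1{f_x^j(r_x)}\Big]\le\sum_j\omega_j\Pr_{Q^j}(E)\le\delta .
\end{equation}

\paragraph{A moment bound.} Let $\theta>0$ and $\zeta=\theta(1+\theta)\varepsilon^{-\theta}$. For $z\ge\varepsilon$,
\[
z^{-\theta}-1+\theta(z-1)\le\zeta(z-1-\log z).
\]
Indeed, both sides and their first derivatives vanish at $z=1$, and the second derivatives satisfy $\theta(1+\theta)z^{-\theta-2}\le\zeta z^{-2}$.

Take $z=1/f_x^j(r_x)$. Since $\E_D[z]\le1$ and $\zeta\ge\theta$, we get $\E_D[(f_x^j)^\theta]\le1+\zeta\KL(D_x\|Q_x^j)$. Convexity then gives
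\[
\E_D\exp\Big(\theta\sum_j\omega_j\log f_x^j(r_x)\Big)\le1+\zeta\bar k_x\le e^{\zeta\bar k_x}.
\]
Given the past, the reward of a newly selected arm $x$ has law $D_x$. Applying the last bound at each of the $K$ selections yields $\E_D\exp(\theta Z-\zeta\sum_{x\in S}\bar k_x)\le1$. By \eqref{eq:budget},
\begin{equation}\label{eq:upper}
\E_D[\ind_Ee^{\theta Z}]\le e^{\zeta t'}.
\end{equation}

\paragraph{Combining the bounds.} H\"older's inequality gives
\[
\Pr_D(E)\le\E_D[\ind_Ee^{-Z}]^{\theta/(1+\theta)}\,\E_D[\ind_Ee^{\theta Z}]^{1/(1+\theta)}.
\]
Insert \eqref{eq:lower} and \eqref{eq:upper}, and let $t'\downarrow t$. Then
\[
\Pr_D(E)\le\exp\Big(-\theta\ell\Big[\frac1{1+\theta}-(1-\varepsilon)\varepsilon^{-\theta}\Big]\Big).
\]
Choose $\theta=\varepsilon/(4\log(1/\varepsilon))\le\varepsilon/4$. We have $1/(1+\theta)\ge1-\varepsilon/4$ and
\[
(1-\varepsilon)\varepsilon^{-\theta}=(1-\varepsilon)e^{\varepsilon/4}\le\frac{1-\varepsilon}{1-\varepsilon/4}\le1-\frac{3\varepsilon}4 .
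\]
The bracket is therefore at least $\varepsilon/2$. A union bound over the events $E$ proves \eqref{eq:strong}.

Finally, take $\varepsilon=3\log\ell/\sqrt\ell$, which exceeds $\ell^{-1/2}$. We must show that $\E_D[\Loss]\ge(1-7\varepsilon)V$. This is trivial if $V=0$ or $\varepsilon\ge1/6$. Otherwise $\log(1/\varepsilon)\le\frac12\log\ell$, so the right side of \eqref{eq:strong} is at most $\ell^{3/2}\ell^{-9/4}\le\varepsilon$. Hence $\E_D[\Loss]\ge(1-\varepsilon)(1-6\varepsilon)V\ge(1-7\varepsilon)V$. \qed

\subsection{Proof of Theorem~\ref{thm:softmax}}

Let $\pi'$ be the inclusion probabilities of the given procedure, so that $\ip{\pi'}\varphi=\rho$. Let $P=\{\pi\in\Pi:\ip\pi\varphi\ge\rho-\Delta\}$. This set contains a strictly positive vector, obtained by mixing $\pi'$ with a little of the uniform vector.

\paragraph{Choice of $\pi$.} For $p,v\ge0$, let $\psi(p,v)=(v-p-p\log(v/p))\ind_{v>p}$, with $\psi(0,v)=v$. This function is continuous. For $p,v>0$ it has continuous derivatives
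\[
\partial_p\psi=-\log^+(v/p),\qquad\partial_v\psi=(1-p/v)^+.
\]
On $P\times[0,\infty)$, define
\[
F(\pi,\tau)=\tau m-\sum_x\psi(\pi_x,\tau w_x).
\]
Since $m<\sum_xw_x$, we have $F\to-\infty$ uniformly in $\pi$ as $\tau\to\infty$. So the maximizers of $F$ form a nonempty compact set. Choose one, $(\pi,\tau)$, with the largest reward $\ip\pi\varphi$.

At a strictly positive vector and small $\tau>0$, we have $F=\tau m>0$. Hence the maximizer has $\tau>0$. It also has all $\pi_x>0$, since otherwise moving toward a strictly positive vector of $P$ would increase $F$ with infinite slope.

Put $k_x=\log^+(\tau w_x/\pi_x)$. Optimality in $\tau$ gives
\begin{equation}\label{eq:m}
m=\sum_xw_x(1-e^{-k_x}).
\end{equation}
Optimality in $\pi$ shows that $\pi$ maximizes $\ip\cdot k$ over $P$. By linear programming duality, there is $\nu\ge0$ such that $\pi$ maximizes $\ip\cdot{k+\nu\varphi}$ over $\Pi$ and $\nu(\ip\pi\varphi-\rho+\Delta)=0$. As all $\pi_x>0$, there is $\lambda$ with
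\begin{equation}\label{eq:level}
k_x+\nu\varphi_x\ge\lambda,\qquad\text{with equality if }\pi_x<1.
\end{equation}

\paragraph{The margin.} For $\eta>0$, let $Q_x$ put mass $e^{-k_x-\eta}$ at $\varphi_x$ and the rest at $\lo_x$. Then $\KL(D_x\|Q_x)=k_x+\eta$, and $d^-(Q)>m$ by \eqref{eq:m}. Apply \eqref{eq:need} to the given procedure with $p=1$, and let $\eta\downarrow0$. This gives $\ip{\pi'}k\ge\ell$.

Any sample $S$ of Algorithm~\ref{alg} has size $K$ and contains every arm with $\pi_x=1$. By \eqref{eq:level},
\[
\sum_{x\in S}(k_x+\nu\varphi_x)=\ip\pi{k+\nu\varphi}\ge\ip{\pi'}{k+\nu\varphi}\ge\ell+\nu\rho .
\]
Lemma~\ref{lem:pivot} gives $\nu\sum_{x\in S}\varphi_x\le\nu(\ip\pi\varphi+\Delta)=\nu\rho$. Hence $\sum_{x\in S}k_x\ge\ell$ on every run.

Take $c=1/\tau$. Under $D$, equations \eqref{eq:noiseless}, \eqref{eq:est} and \eqref{eq:m} give
\[
\hat Y^--c\ell=c\Big(\sum_{x\in S}k_x-\ell\Big)+\sum_xw_xe^{-k_x}\ge\sum_xw_x-m .
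\]
Thus $L\ge\tot-m$. If $\hi_x-\varphi_x=w_x$ for all $x$, then $\hat Y^+=\hat Y^-$ under $D$, so $U\le\tot+m$. The reward bound holds because $\pi\in P$.

\paragraph{The shape.} Let $b_x=\min\{1,\tau w_xe^{\nu\varphi_x-\lambda}\}$. This is \eqref{eq:softmax} with $A=\tau e^{-\lambda}$ and $\beta=1/\nu$. Note that $\tau w_xe^{-k_x}=\min\{\tau w_x,\pi_x\}$. Together with \eqref{eq:level}, this shows that $\pi\ge b$, and that $\pi_x=b_x$ whenever $k_x>0$.

Suppose that $\pi_x>b_x$, $\pi_z<1$ and $\varphi_z>\varphi_x$. Then $k_x=0$, so \eqref{eq:level} gives $\nu\varphi_x\ge\lambda=k_z+\nu\varphi_z$. This forces $\nu=k_z=\lambda=0$. Hence $\pi_x>\tau w_x$ and $\pi_z\ge\tau w_z$. Moving a little mass from $x$ to $z$ now leaves $F$ unchanged and raises the reward, contrary to the choice of $\pi$. So $\pi$ is a greedy completion of $b$. \qed

\subsection{Proof of Proposition~\ref{prop:shape}}

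The pair $(\pi,c)$ minimizes $\Reg(\pi)+\gamma(c\ell+\sum_xB_x(c\pi_x))$. By Lemma~\ref{lem:dual}, each $B_x$ has slope $-\infty$ at zero. This excludes $c=0$, and then excludes $\pi_x=0$. The derivative in $\pi_x$ is $-\varphi_x-\beta k_x(c\pi_x)$, so the first-order conditions are \eqref{eq:kkt}. Since $k_x\ge0$, an arm with $\varphi_x>\lambda$ must have $\pi_x=1$.

Let $s_x=w_x/\E[1/\xi]$. For $s\le s_x$, we have $a_x(s)=0$ and
\[
k_x(s)=\log(w_x/s)+\E[\log\xi].
\]
In particular $k_x(s_x)=\kappa$. Suppose $\varphi_x<\lambda-\beta\kappa$. Then \eqref{eq:kkt} gives $k_x(c\pi_x)>\kappa$. As $k_x$ is nonincreasing, $c\pi_x<s_x$. Substituting the displayed formula in \eqref{eq:kkt} yields
\[
\pi_x\le Aw_xe^{\varphi_x/\beta},\qquad A=c^{-1}\exp\big(\E[\log\xi]-\lambda/\beta\big),
\]
with equality if $\pi_x<1$. \qed

\subsection{Proof of Proposition~\ref{prop:learn}}

\paragraph{The algorithm.} The \emph{plan} of a model $D'\in\F$ in period $t$ is Algorithm~\ref{alg} with the optimal parameters for $D'$. Let $\pi^{D'}$ be its inclusion probabilities. Define the payoff
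\[
J_t=\frac{\sum_{x\in S_t}r_x+\gamma N-\gamma(U_t-L_t)^+}{K+\gamma N}\in[0,1],
\]
and let $v_t(D')$ be its mean when both the plan and the rewards come from $D'$. Let $f_{D'}(\cdot\mid x)$ be the reward densities with respect to a measure dominating the class.

In period $t$, draw a model from
\[
q_t(D')\propto\prod_{s<t}\Big(e^{\eta v_s(D')}\prod_{x\in S_s}f_{D'}(r_x\mid x)^{1/2}\Big),\qquad\eta=\sqrt{\frac{\log|\F|}{NKT}},
\]
and run its plan. Every plan is $\delta$-valid, so the algorithm is too.

By the upper bound in the proof of Theorem~\ref{thm:main}, which holds for every $\delta$, it suffices to prove
\begin{equation}\label{eq:goal}
\E\sum_{t\le T}\big(v_t(D)-J_t\big)\le4\sqrt{NKT\log|\F|}.
\end{equation}
This is trivial if $|\F|=1$ or $\eta>1$, so assume $0<\eta\le1$.

\paragraph{One period.} Condition on the past and the current contexts. A bar denotes an average over $D'\sim q_t$. Define
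\[
g(D')=v_t(D')-v_t(D),\qquad h_x(D')=1-\int\sqrt{dD'_x\,dD_x},
\]
\[
\iota(D')=1-\E\prod_{x\in S_t}\big(1-h_x(D')\big).
\]
The last expectation is over the algorithm's sample, whose inclusion probabilities are $\bar\pi$. Hence $\iota(D')\ge\bar\pi_xh_x(D')$ for each $x$.

The total variation distance between $D'_x$ and $D_x$ is at most $\sqrt{2h_x(D')}$. Couple the rewards arm by arm and then apply Cauchy--Schwarz. Summing over arms with $\bar\pi_x>0$, we get
\begin{equation}\label{eq:period}
v_t(D)-\E[J_t]\le-\bar g+\E_{D'\sim q_t}\sum_x\pi_x^{D'}\sqrt{\frac{2\iota(D')}{\bar\pi_x}}\le-\bar g+\sqrt{2NK\bar\iota}.
\end{equation}

\paragraph{The potential.} Let $\Phi_t$ be the sum of the unnormalized weights after period $t$, divided by the weight of $D$. Then $\Phi_0=|\F|$ and $\Phi_T\ge1$. Use $\log z\le z-1$ and $e^{-1}\le e^{\eta g}\le1+\eta g+\eta^2$. Conditionally as above,
\[
\E\log\frac{\Phi_t}{\Phi_{t-1}}\le\E_{D'\sim q_t}\big[e^{\eta g(D')}(1-\iota(D'))\big]-1\le\eta\bar g+\eta^2-\frac{\bar\iota}e .
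\]
Sum over $t$ and combine with \eqref{eq:period}. Since $\sqrt{2NK\bar\iota}-\bar\iota/(e\eta)\le e\eta NK/2$, the left side of \eqref{eq:goal} is at most
\[
\frac{\log|\F|}\eta+\eta T\Big(1+\frac{eNK}2\Big)\le\frac{\log|\F|}\eta+3\eta NKT=4\sqrt{NKT\log|\F|}.
\]
This proves \eqref{eq:goal}. \qed

\end{document}
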